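# Relative-Error Algorithms and a Factor-Three Threshold for Dilation-Invariant Bottleneck Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The dilation-invariant bottleneck dissimilarity compares two persistence diagrams after rescaling one of them optimally. Cao et al. (2021) approximate it by a grid search whose error is additive and proportional to an aspect ratio $\kappa$, which can be arbitrarily large. We replace this guarantee by multiplicative ones. For diagrams with $n$ points and $\nu=\min\{\kappa,n\}$, we compute a $(1+\varepsilon)$-approximation in time $n^{1+o(1)}\nu/\varepsilon$. For every fixed odd $q\ge3$ and fixed $\varepsilon>0$, we compute a $(q+\varepsilon)$-approximation in time $n^{1+o(1)}\nu^{1/q}$. In particular, factor $3+\varepsilon$ takes time $n^{4/3+o(1)}$. Under the Orthogonal Vectors Hypothesis, every constant factor below $3$ needs time $n^{2-o(1)}$, and the first algorithm is essentially optimal for $\kappa/\varepsilon\le n$. The bounds in terms of $n$ also hold for the shift-invariant bottleneck distance.

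**Keywords:** Approximation algorithms; Bottleneck distance; Dilation invariance; Fine-grained complexity; Persistent homology.

## 1 Introduction

Changing the unit of length of a dataset dilates its persistence diagram. To compare databases without regard to this choice, Cao et al. (2021) introduced the dissimilarity
$$\overline{d_D}(A,B)=\min_{c\ge0}d_\infty(cA,B),$$
where $d_\infty$ is the bottleneck distance. They estimate it by the best value $\widehat{d_D}$ on a uniform grid with $N$ steps. Their convergence theorem (their Section 3.1.2) states that
$$0\le \widehat{d_D}-\overline{d_D}\le \frac{2d_0\kappa}{N},\qquad \kappa=\frac{\mathrm{bd}(A)}{\mathrm{pers}(A)},\quad d_0=\min\{d_\infty(A,B),\mathrm{pers}(B)\}.\tag{1}$$
Here $\mathrm{bd}$ is the largest death time and $\mathrm{pers}$ is the largest persistence. For diagrams with $n$ points, their running time is $O(Nn^{1.5}\log n)$. The later bottleneck algorithm of Cabello et al. (2023) lowers this to $Nn^{1+o(1)}$.

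The bound (1) has two limitations. The quantity $d_0$ can be large even when the dissimilarity is close to zero, which is the case of interest in retrieval. Also, (1) is informative only when $N>2\kappa$, and $\kappa$ can greatly exceed $n$.

In this paper we remove both limitations. Put $\nu=\min\{\kappa,n\}$.

- We obtain factor $1+\varepsilon$ in time $n^{1+o(1)}\nu/\varepsilon$ (Theorem 6). For $N\ge\nu$, time $Nn^{1+o(1)}$ thus gives error $\overline{d_D}\,\nu/N$ in place of $2d_0\kappa/N$.
- Our main result gives factor $q+\varepsilon$ in time $n^{1+o(1)}\nu^{1/q}$ for fixed odd $q\ge3$ and fixed $\varepsilon$ (Theorem 12). It uses one failed matching computation to exclude many dilations at once.
- Under the Orthogonal Vectors Hypothesis, the linear dependence on $\nu/\varepsilon$ in the first result cannot be improved by a polynomial factor when $\kappa/\varepsilon\le n$, and $3$ is the exact threshold for truly subquadratic approximation (Theorem 15).

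Section 2 collects definitions and two subroutines. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 lists what remains open.

**Related Work.** The bottleneck distance of two fixed diagrams can be computed in time $O(n^{1.5}\log n)$ (Efrat et al., 2001; Kerber et al., 2017), and in almost linear time through maximum flow (Cabello et al., 2023). Cavanna et al. (2018) minimize it exactly over diagonal shifts in time $O(n^{3.5})$. We know of no earlier subquadratic constant-factor approximation, and no earlier hardness result, for either the dilation or the shift problem.

*Pattern matching.* Trying a small grid around each alignment of two points is standard in geometric matching (see Agarwal et al., 2018), and Theorem 6 adapts that scheme. Indyk and Venkatasubramanian (2003) combine Hall's theorem with combinatorial pattern matching, for a relaxed distance in which the map need not be injective. Reusing a witness of mismatch to eliminate alignments goes back to Vishkin (1985). Our convolution subroutine follows Cardoze and Schulman (1998), Cole and Hariharan (2002), and Chan and Lewenstein (2015). The peeling step in Lemma 9 is in the spirit of the sunflower lemma of Erdős and Rado (1960). Buchin et al. (2019) prove a factor-three hardness result for the Fréchet distance.

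## 2 Persistence Diagrams and Their Comparison

### 2.1 The Bottleneck Distance

A *diagram* is a finite multiset of points $a=(a_x,a_y)$ with $0\le a_x<a_y<\infty$. Subsets and cardinalities respect multiplicity. We write $\mathrm{pers}(a)=(a_y-a_x)/2$. We let $\mathrm{pers}(A)$ and $\mathrm{bd}(A)$ be the maxima of $\mathrm{pers}(a)$ and $a_y$ over $A$. Distances use the maximum norm, for which $\mathrm{pers}$ is $1$-Lipschitz. The closed $r$-neighborhood of $P$ is $P^r$.

A partial matching pays $\|a-b\|$ for a matched pair and $\mathrm{pers}(p)$ for an unmatched point. Its cost is the largest payment, and $d_\infty$ is the least cost of a partial matching.

Inputs $A,B$ are nonempty, with $n$ points in total and integer coordinates at most $U=n^{O(1)}$. We assume $n^{-O(1)}\le\varepsilon\le1$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-C}$ for any prescribed constant $C$.

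### 2.2 Dilation- and Shift-Invariant Measures

Write $\Theta(c)=d_\infty(cA,B)$, with $\Theta(0)=\mathrm{pers}(B)$, and $d^*=\overline{d_D}(A,B)$. As observed by Cao et al. (2021),
$$\Theta(c)\ge|c\,\mathrm{pers}(A)-\mathrm{pers}(B)|.\tag{2}$$

**Lemma 1.** *The minimum $d^*$ is attained. It is a rational number in $[0,U]$ with denominator at most $8U$.*

*Proof.* The cost of a fixed matching is a maximum of functions $uc+v$, where $u,v\in\frac12\mathbb Z\cap[-U,U]$. It is minimized at $c=0$ or at a breakpoint. At a breakpoint its value has the form $(uv'-u'v)/(u-u')$. ∎

Let $A+s$ be obtained by adding $s$ to every coordinate. The shift-invariant distance is $\overline{d_S}(A,B)=\min_s d_\infty(A+s,B)$. Far from the origin, dilations imitate shifts.

**Lemma 2.** *Suppose all coordinates of $A,B$ lie in $[0,V]$, and let $J>3V$. For $|s|\le3V$ and $c=1+s/J$,*
$$\big|d_\infty(c(A+J),B+J)-d_\infty(A+s,B)\big|\le 3V^2/J.$$
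*Moreover, $\overline{d_D}(A+J,B+J)$ is within $3V^2/J$ of $\min\{\overline{d_S}(A,B),\mathrm{pers}(B)\}$.*

*Proof.* The identity $c(x+J)=x+s+J+sx/J$ gives the first claim. If $|s|>3V$ and $c>0$, then in both comparisons every point of one diagram is more than $2V$ from every point of the other. Both distances are then at least $\mathrm{pers}(B)$, which is the value at $c=0$. ∎

### 2.3 Two Subroutines

An *$R$-witness* for two diagrams is a subset $S$ of one of them, consisting of points of persistence greater than $R$, such that $S^R$ contains fewer than $|S|$ points of the other.

The next lemma is the method of Cabello et al. (2023), with the minimum cut retained. It uses the theorem of van den Brand et al. (2023) that a maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be found deterministically in time $m^{1+o(1)}$.

**Lemma 3 (Matching Test).** *In deterministic time $n^{1+o(1)}$ one can either confirm that $d_\infty(P,D)\le R$ or find an $R$-witness.*

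*Proof.* Join points of $P$ and $D$ at distance at most $R$. We need a matching that covers all points of persistence greater than $R$. By the theorem of Mendelsohn and Dulmage (1958), it suffices to cover those of $P$ by one matching and those of $D$ by another.

Each neighborhood is the set of points in a square. A range tree therefore expresses each of the two problems as a flow problem with $O(n\log^2n)$ arcs. Give the source and sink arcs capacity $1$ and all other arcs capacity $n+1$. If the flow fails to saturate the source, the points to be covered that lie on the source side of a minimum cut form a witness. ∎

**Lemma 4 (Sparse Correlation).** *Let $X,Z,C\subset\mathbb Z^2$ have total size $\sigma$ and coordinates of magnitude $n^{O(1)}$. In time $\tilde O(\sigma)$, with high probability, one can:*

*(a) find all $s\in C$ with $X+s\subseteq Z$;*

*(b) given that $X+C\subseteq Z$, and given $f:Z\to\{0,\dots,n\}$, compute $\sum_{x\in X}f(x+s)$ for all $s\in C$.*

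*Proof.* A map $(u,v)\mapsto u+\Lambda v$ with large $\Lambda=n^{O(1)}$ reduces the problem to $\mathbb Z$. Say that a prime *isolates* $y$ if, modulo that prime, $y$ is congruent to no element of $Z\setminus\{y\}$. A nonzero difference has $O(\log n)$ prime factors. Hence a random prime among the first $O(\sigma\log n)$ isolates a given $y$ with probability at least $1/2$. Draw $O(\log n)$ primes. With high probability, each element of $Z\cup(X+C)$ is isolated by one of them.

For a function $F_p$ on $\mathbb Z/p$, a fast convolution gives $\sum_{x\in X}F_p(x+s)$ for all $s$. For (a), let $F_p$ be the indicator of the complement of $Z\bmod p$. Then $X+s\subseteq Z$ exactly when the sum vanishes for every drawn prime.

For (b), assign each $z\in Z$ to one prime $p$ that isolates it, and put $F_p(z)=f(z)$. Set all other values to zero. Then $\sum_pF_p(y)=f(y)$ for every $y\in Z$, so we add the convolutions. ∎

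## 3 Algorithms

We first reduce approximation to a decision problem and solve that problem by testing a short list of dilations. We then show that for factors above $3$, most of the tests can be avoided.

### 3.1 Reduction to a Decision Problem

An *$\alpha$-approximation* is a number $\hat d\in[d^*,\alpha d^*]$. Our algorithms also return a dilation $\hat c$ with $\Theta(\hat c)\le\hat d$. An *$\alpha$-decider* takes $\delta>0$ and either returns $c$ with $\Theta(c)\le\alpha\delta$ or fails. It may fail only if $d^*>\delta$.

**Lemma 5.** *One matching test and $O(\log n)$ calls to an $\alpha$-decider give a $(1+\varepsilon)\alpha$-approximation.*

*Proof.* By (2), a test at $c=\mathrm{pers}(B)/\mathrm{pers}(A)$ decides whether $d^*=0$. Otherwise $d^*\ge1/(8U)$ by Lemma 1. Bisection on the multiples of $\varepsilon/(8U)$ finds a multiple $\delta$ at which the decider succeeds, while the preceding multiple is zero or a failure. Then $\delta\le d^*+\varepsilon/(8U)\le(1+\varepsilon)d^*$. Output $\alpha\delta$. ∎

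From now on, fix $\delta$ and put $\eta=\varepsilon\delta$. By (2), every $c$ with $\Theta(c)\le\delta$ lies in
$$\mathcal I=\left[\frac{\mathrm{pers}(B)-\delta}{\mathrm{pers}(A)},\ \frac{\mathrm{pers}(B)+\delta}{\mathrm{pers}(A)}\right].$$

### 3.2 A Search with Relative Error

**Theorem 6.** *A $(1+\varepsilon)$-approximation of $\overline{d_D}(A,B)$ can be computed deterministically in time $n^{1+o(1)}\nu/\varepsilon$.*

*Proof.* By Lemma 5 and a rescaling of $\varepsilon$, it suffices to give a $(1+3\varepsilon)$-decider. If $\mathrm{pers}(B)\le\delta$, return $0$. Otherwise we test $O(\nu/\varepsilon)$ candidates at radius $\delta+3\eta$.

Suppose $\Theta(c^*)\le\delta$. Fix a matching of $c^*A$ and $B$ of cost at most $\delta$, and drop the pairs in which both persistences are at most $\delta$. Decreasing $c$ does not increase the payment of an unmatched point. So it is enough to find a candidate $c\le c^*$ with
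$$(c^*-c)\,a_y\le3\eta\quad\text{for every matched }a\in A.\tag{3}$$
If $\kappa\le n$, use the grid of step $\eta/\mathrm{bd}(A)$ on $\mathcal I$, starting at its left endpoint. It has $O(\kappa/\varepsilon)$ points.

Suppose $\kappa>n$. Let $Z$ be the set of nonnegative multiples of $\eta$ within $2\delta$ of a death time in $B$. Among the points of $B$ with persistence greater than $\delta$, let $b^\circ$ have the largest death time. The candidates are
$$c_z=\min_{a\in A}\max\Big\{\frac z{a_y},\frac{\delta}{\mathrm{pers}(a)}\Big\}\quad(z\in Z),\qquad \frac z{a_y}\quad(a\in A,\ z\in Z,\ |z-b^\circ_y|\le2\delta).$$
There are $O(n/\varepsilon)$ of them, each computable in time $O(n)$. For matched $a$, let $z(a)\in Z$ be $c^*a_y$ rounded down to a multiple of $\eta$.

Let $a^\circ$ be the partner of $b^\circ$. Then $z(a^\circ)/a^\circ_y$ is a candidate. So the largest candidate $c\le c^*$ exists and satisfies $(c^*-c)a^\circ_y\le\eta$. If the partner of $a$ has persistence greater than $\delta$, then $b_y^\circ>2\delta$ gives
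$$c^*a_y\le b^\circ_y+\delta\le3(b^\circ_y-\delta)\le3c^*a^\circ_y,$$
and (3) holds for $a$.

Every other matched point belongs to $A'=\{a\in A:c^*\mathrm{pers}(a)>\delta\}$. If $A'$ is nonempty, let $a'\in A'$ have the largest death time. This point is matched, and $z=z(a')$ satisfies $c_z\le c^*$. If $c_z=c^*$, we are done. Otherwise the point attaining the minimum in $c_z$ lies in $A'$, so $c\ge c_z\ge z/a'_y$. Hence $(c^*-c)a_y\le(c^*-c)a'_y\le\eta$ for all $a\in A'$. ∎

*Remark 7.* A routine use of Lemma 3 gives the exact value in time $n^{3+o(1)}$. For a fixed matching, the only lower bounds on a feasible $c\ge0$ are $ca_x\ge b_x-\delta$ and $ca_y\ge b_y-\delta$. Testing $0$ and these $O(n^2)$ ratios gives a $1$-decider. Bisection and rational reconstruction then recover $d^*$, by Lemma 1.

### 3.3 Eliminating Many Dilations at Once

Fix an odd integer $q=2k-1\ge3$. Dilations will be indexed by their logarithms. If $s_1,\dots,s_q$ each align $A$ with $B$ to within $\delta$, then $s_1-s_2+\dots+s_q$ aligns them to within roughly $q\delta$. A failed test at $t$ therefore rules out a term of every representation of $t$ as such a sum. We show how to choose $t$ so that this rules out many candidates, and how to identify them in almost linear time.

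#### 3.3.1 Ladders and Robust Sums

**Definition 8.** A *ladder* is a sequence of finite sets $Y_0=\{0\},Y_1,\dots,Y_q\subset\mathbb Z$. An integer $s$ *climbs* it if $Y_{j-1}+(-1)^{j-1}s\subseteq Y_j$ for $1\le j\le q$.

Write $\Sigma_q(C)=\{s_1-s_2+\dots+s_q:s_i\in C\}$. By induction on $j$,
$$\text{if every element of }C\text{ climbs }Y,\text{ then }\Sigma_q(C)\subseteq Y_q.\tag{4}$$

**Lemma 9.** *Let $C\subset\mathbb Z$ be nonempty with $|\Sigma_q(C)|\le\Lambda$, and put $\varphi=(2^{q+3}q\Lambda^{1/q})^{-1}$. Choose $j\in\{1,3,\dots,q\}$ and $s_1,\dots,s_j\in C$ uniformly and independently, and let $t=s_1-s_2+\dots+s_j$. With probability at least $2^{-q-2}/q$,*
$$t\in\Sigma_q(C\setminus K)\quad\text{for every }K\subseteq C\text{ with }|K|\le\varphi|C|.$$

*Proof.* An *$(a,b)$-sum* adds $a$ terms and subtracts $b$ terms, with repetitions allowed. Call $u$ *$(a,b)$-robust* if it is an $(a,b)$-sum over $C\setminus K$ whenever $|K|\le\varphi|C|$. For each nonrobust $u$, fix a set $K(a,b,u)$ of size at most $\varphi|C|$ that meets all its representations of this type over $C$.

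Give the entries of a tuple in $C^q$ alternating signs. We count the tuples for which no nonempty subsum is robust for its own type. First specify the total sum, in at most $\Lambda$ ways. Some entry lies in the associated set $K(a,b,u)$. Specify its position and value, in at most $q\varphi|C|$ ways. This determines the type and sum of the remaining entries, so we can repeat. There are thus at most $\Lambda(q\varphi|C|)^q\le|C|^q/2$ such tuples.

There are fewer than $2^q$ nonempty sets of positions. Hence, for some $(a,b)\ne(0,0)$ with $a\le k$ and $b\le k-1$, a random $(a,b)$-sum is robust with probability at least $2^{-q-1}$. We may assume $a\ge1$, since negation exchanges the types $(0,b)$ and $(b,0)$.

Put $b'=\min\{a-1,b\}$. Split the random sum as $t+v$, where $t$ is a $(b'+1,b')$-sum and $v$ consists of the remaining terms, if any. With probability at least $2^{-q-2}$ over $t$, the conditional probability that $t+v$ is robust is at least $2^{-q-2}$. Fix such a $t$ and any $K$ with $|K|\le\varphi|C|$.

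The terms of $v$ meet $K$ with probability at most $q\varphi\le2^{-q-3}$. So some choice of $v$ avoids $K$ and makes $t+v$ robust. Then $t=(t+v)-v$ is an $(a',a'-1)$-sum over $C\setminus K$, where
$$a'=a+b-b'=\max\{a,b+1\}\le k.$$
Padding with pairs $s-s$ gives $t\in\Sigma_q(C\setminus K)$. Finally, $j=2b'+1$ is chosen with probability at least $1/q$. ∎

#### 3.3.2 Testing One Set at Many Dilations

Say that $D$ *$r$-supports* $P$ if $P\subseteq D^r$ and $P^r$ contains at least $|P|$ points of $D$. The second condition is Hall's inequality. The first keeps the convolutions below sparse.

**Lemma 10.** *Let $S,D$ be diagrams with at most $n$ points and coordinates at most $n^{O(1)}$. Let $r\ge\eta\ge n^{-O(1)}$, and suppose all death times in $S$ are at least $2r$. Let $\mathcal C$ be a finite set of dilations with $|\log c|\le\eta/(16r)$. In time $\tilde O(n(r/\eta)^2+|\mathcal C|)$, with high probability, one can select a subset of $\mathcal C$ such that:*

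- *if $D$ $(r-\eta)$-supports $cS$, then $c$ is selected;*
- *if $c$ is selected, then $D$ $r$-supports $cS$.*

*Proof.* Note that $|c^{\pm1}-1|\,r\le\eta/8$. Discard the points of $D$ with death time below $r/2$, since they never lie in $(cS)^r$. Define the *level* of $p$ to be $\lfloor\log p_y\rfloor$. Only $O(\log n)$ levels occur.

The map $\psi(u,v)=e^u(v,1)$ turns translation in $u$ into dilation. Fix a level $\ell$, and put $h=\xi\eta e^{-\ell}$ for a small absolute constant $\xi$. Then $h\le2e\xi$. Define
$$\bar g=\psi(hg),\qquad \Gamma_i=\{g\in\mathbb Z^2:hg\in[\ell-i,\ell+i]\times[-i,i]\}.$$
Let $[p]$ and $[c]$ be lattice points nearest to $\psi^{-1}(p)/h$ and $(\log c,0)/h$. On the square defining $\Gamma_3$, the map $\psi$ is $O(e^\ell)$-Lipschitz. So for small $\xi$, every $p$ of level $\ell$ and every $g\in\Gamma_2$ satisfy
$$[p]\pm[c]\in\Gamma_2,\quad\big\|\overline{[p]\pm[c]}-c^{\pm1}p\big\|\le\frac\eta8,\qquad g+[c]\in\Gamma_3,\quad\big\|\overline{g+[c]}-c\bar g\big\|\le\frac\eta8.\tag{5}$$
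Let $G_i(P,r')=\{g\in\Gamma_i:\bar g\in P^{r'}\}$. The image of $\Gamma_3$ consists of horizontal rows, with spacing $\Omega(\eta)$ between rows and within each row. For $r'\le2r$ and $i\le3$, we can therefore list $G_i(P,r')$ in time $\tilde O(|P|(r/\eta)^2)$.

*Containment.* At each level, use Lemma 4(a) to discard $c$ unless $[p]+[c]\in G_2(D,r-\eta/2)$ for all $p\in S$ of that level. By (5), every $c$ with $cS\subseteq D^{r-\eta}$ survives all levels, and every survivor has $cS\subseteq D^r$.

*Counting.* At each level, put $X=G_2(S,r-\eta/2)$. For a survivor $c$, the inclusion $cS\subseteq D^r$ and (5) give $X+[c]\subseteq G_3(D,2r)$. Let $f(g)$ be the number of points $p\in D$ of this level with $[p]=g$. Lemma 4(b) then counts, for every survivor, the points of this level with $[p]-[c]\in X$. By (5), $p$ is counted if $p\in(cS)^{r-\eta}$, and only if $p\in(cS)^r$. Select $c$ when the total over all levels is at least $|S|$. ∎

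#### 3.3.3 From Witnesses to Ladders

Set
$$\rho=\delta+3\eta,\qquad R=q\rho+2\eta\le q(1+4\varepsilon)\delta,\qquad w=\frac{\eta}{16q\,\mathrm{pers}(B)}.$$
If $\mathrm{pers}(B)\le R$, the decider returns $0$. Assume otherwise. Then
$$|e^xr-r|\le\eta/8\qquad\text{whenever }|x|\le qw,\ 0\le r\le R.\tag{6}$$

The interval $\log\mathcal I$ has length at most $3\delta/\mathrm{pers}(B)$. So $O(q/\varepsilon)$ *windows* $[c_0e^{-w},c_0e^w]$ with $c_0\in\mathcal I$ cover $\mathcal I$. We treat them separately. In each window, replace $A$ by $c_0A$. This preserves $\kappa$, makes the window $[e^{-w},e^w]$, and gives $\mathrm{pers}(A)\le2\,\mathrm{pers}(B)$. Call the window *good* if it contains some $c^*$ with $\Theta(c^*)\le\delta$.

Call a point of $A$ or $B$ *heavy* if its persistence exceeds $q\rho+\eta$. The diagram $B$ has a heavy point. Let $z$ be a heavy point with the largest death time, so that $z_y>2q\rho$. In a good window, $z$ either belongs to $A$ or is within $\delta$ of $c^*A$. Hence $z_y\le2\,\mathrm{bd}(A)$, and we skip any window where this inequality fails. Put
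$$\tau=\frac{\eta}{4z_y},\qquad\lambda=e^\tau,\qquad W=\lfloor w/\tau\rfloor.$$
Then $qW\le z_y/(4\,\mathrm{pers}(B))\le\kappa$. In a good window, let $s^*$ be $(\log c^*)/\tau$ rounded toward zero, so that $|s^*|\le W$.

Let $S$ be a nonempty set of heavy points from one diagram.

- If $S\subseteq A$, put $S(t)=\lambda^tS$ and $(D_0,D_1,D_2,\dots)=(A,B,A,\dots)$.
- If $S\subseteq B$, put $S(t)=\lambda^{-t}S$ and $(D_0,D_1,D_2,\dots)=(B,A,B,\dots)$.

In both cases, $D_0$ $0$-supports $S(0)$.

**Lemma 11.** *In a good window, let $1\le j\le q$ and $|t|\le(j-1)W$, and put $t'=t+(-1)^{j-1}s^*$. If $D_{j-1}$ $(j-1)\rho$-supports $S(t)$, then $D_j$ $(j\rho-\eta)$-supports $S(t')$.*

*Proof.* Put $(\mu,\mu^*)=(\lambda^{s^*},c^*)$ if $D_{j-1}=A$, and take the reciprocals otherwise. Then $S(t')=\mu S(t)$ and $|\mu-\mu^*|\le2\tau$. Fix a matching of $c^*A$ and $B$ of cost at most $\delta$.

Let $p\in D_{j-1}$ and $v\in S(t)$ satisfy $\|p-v\|\le(j-1)\rho$. By (6), $\mathrm{pers}(v)>q\rho$, so $\mathrm{pers}(p)>\rho$. Both $\rho$ and $c^*\rho$ exceed $\delta$. Therefore $p$ has a partner $p'\in D_j$, and (6) gives $\|\mu^*p-p'\|\le\delta+\eta/8$.

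Also $p_y\le e^{qw}z_y+q\rho\le2z_y$, so $\|\mu p-\mu^*p\|\le4\tau z_y=\eta$. Using (6) again,
$$\|\mu v-p'\|\le\big((j-1)\rho+\eta/8\big)+\eta+\big(\delta+\eta/8\big)\le j\rho-\eta.$$
Every $v\in S(t)$ occurs in such a pair, which proves containment. At least $|S|$ points $p$ occur, and $p\mapsto p'$ is injective, which proves the count. ∎

*The base ladder.* Take $S=\{z\}$, and define
$$T_j=\{t\in\mathbb Z:|t|\le jW,\ D_j\ \ j\rho\text{-supports }S(t)\}.$$
In a good window, $s^*$ climbs $T$ by Lemma 11. Consecutive values of $t$ change the death time of $S(t)$ by at least $e^{-qw}\tau z_y\ge\eta/5$. Each point of $D_j$ therefore contributes an interval of $O(q/\varepsilon)$ integers, which we can list directly. Since also $|T_j|\le2\kappa+1$,
$$|T_j|=O(q\nu/\varepsilon).\tag{7}$$

*The ladder of a failed test.* Suppose $|t|\le qW$, and the matching test for $\lambda^tA$ and $B$ returns an $R$-witness. Let $S$ be the corresponding subset of $A$ or $B$. Its points are heavy by (6). Put $Y_0=\{0\}$. For $1\le j\le q$, let $Y_j\subseteq T_j$ be selected by Lemma 10, applied with $D=D_j$ and $r=j\rho$ to the sets $S(u)$ for $u\in T_j$. Its hypotheses hold because $S$ is heavy and $qw\le\eta/(16R)$. This ladder has two properties.

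1. *In a good window, $s^*$ climbs $Y$.* If $u\in Y_{j-1}$, then $u+(-1)^{j-1}s^*$ lies in $T_j$, and it is selected by Lemmas 10 and 11.
2. *We have $t\notin Y_q$.* If $S\subseteq A$, then $S(t)^R$ contains fewer than $|S|$ points of $B=D_q$. If $S\subseteq B$, then $S(t)^{\lambda^{-t}R}$ contains fewer than $|S|$ points of $A=D_q$. Both radii exceed $q\rho$, by (6).

#### 3.3.4 The Elimination Method

In each window, compute $T$ and let $C$ be the set of $s\in T_1$ that climb it. Repeat the following steps while $C$ is nonempty.

1. Draw $t$ from $C$ as in Lemma 9.
2. Test whether $d_\infty(\lambda^tA,B)\le R$. If so, return the dilation $c_0\lambda^t$ of the original diagram.
3. Otherwise, build the ladder of this failed test and delete from $C$ every element that does not climb it.

If all windows are exhausted, fail.

**Theorem 12.** *For every odd $q$ with $3\le q\le\log n$, a $(q+\varepsilon)$-approximation of $\overline{d_D}(A,B)$ can be computed with high probability in time*
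$$2^{O(q)}\,\varepsilon^{-4}\,n^{1+o(1)}\,\nu^{1/q}.$$

*Proof.* The method makes polynomially many calls to Lemma 4, so we may assume that all of them succeed.

**Correctness:** By padding and (4), each drawn $t$ lies in $\Sigma_q(C)\subseteq T_q$. Thus $|t|\le qW$, as step 3 requires. Any returned dilation has value at most $R$. If $d^*\le\delta$, some window is good. There $s^*$ climbs every ladder, so $C$ never becomes empty. Given the bound on the number of rounds below, the method is a $q(1+4\varepsilon)$-decider.

**Complexity:** Apply Lemma 9 with $\Lambda=|T_q|$. Let $C'$ be the set that remains after step 3. By (4), $\Sigma_q(C')\subseteq Y_q$, so $t\notin\Sigma_q(C')$. Whenever the event of Lemma 9 occurs, it follows that $|C\setminus C'|>\varphi|C|$. Since initially $|C|\le\Lambda$, this can happen at most $1+\varphi^{-1}\log\Lambda$ times.

In each round, the event has conditional probability at least $2^{-q-2}/q$. By a Chernoff bound and (7), a window ends within $2^{O(q)}(\nu/\varepsilon)^{1/q}\log n$ rounds with high probability.

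A round uses one matching test, $q$ calls to Lemma 10, and $q$ calls to Lemma 4(a) to determine which elements climb. Its cost is $n^{1+o(1)}+\tilde O(nq^3/\varepsilon^2)$. There are $O(q/\varepsilon)$ windows. Replacing $\varepsilon$ by $\varepsilon/(9q)$ and applying Lemma 5 proves the theorem. ∎

We have written the method with exact exponentials and logarithms. Its distance comparisons have slack $\Omega(\eta)$, and $\eta\ge n^{-O(1)}$, so $O(\log n)$ bits of precision suffice. Letting $q$ grow slowly gives any unbounded approximation factor in time $n^{1+o(1)}$.

### 3.4 Computing Shift-Invariant Distances

**Proposition 13.** *Theorems 6 and 12, with $\nu=n$, also hold for approximating the value $\overline{d_S}(A,B)$. For diagrams with positive births, they hold for the dilation-invariant distance $D_S=\overline{d_S}(\log A,\log B)$ of Cao et al. (2021).*

*Proof.* By symmetry, assume $\mathrm{pers}(A)\le\mathrm{pers}(B)$. Then $\overline{d_S}\le\mathrm{pers}(B)$. For a fixed matching, the best cost over shifts is the persistence of a point or half the difference of two coordinate displacements. So $\overline{d_S}$ is a multiple of $1/2$. Apply Lemma 2 with $J$ a large constant times $qV^2/\varepsilon$. The additive error is then small enough to recognize the value zero, and otherwise is absorbed in the relative error.

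Similarly, $D_S$ is half the logarithm of a ratio of integers at most $U^2$. It is therefore zero or at least $1/(4U^2)$. Rounding the logarithms to $O(\log n)$ bits reduces this case to the first. ∎

## 4 Lower Bounds

The *Orthogonal Vectors* problem asks whether two lists of $M$ vectors in $\{0,1\}^m$ contain an orthogonal pair, with one vector from each list. The *Orthogonal Vectors Hypothesis* states that no randomized algorithm solves it in time $M^{2-\zeta}m^{O(1)}$ for a constant $\zeta>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

### 4.1 Encoding Orthogonal Vectors by Shifts

We build diagrams that match up except for one extra point. An alternating path starting at that point can reach the diagonal exactly when the shift aligns an orthogonal pair.

**Proposition 14.** *Let $x^1,\dots,x^M,y^0,\dots,y^{L-1}\in\{0,1\}^m$, where $L\le M$ and $m\ge2$. Let $Q\ge2$ and $1/\theta$ be positive integers with $Q\theta\le2$ and $L\theta\ge1$. In time $O(Qm^2M)$ one can construct diagrams $A,B$ with $M\le n=O(Qm^2M)$ points such that:*

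1. *if an orthogonal pair exists, then $d_\infty(A+s,B)\le1+\theta$ for some $s\in[0,4QL\theta]$;*
2. *otherwise, $d_\infty(A+s,B)\ge1+Q\theta$ for every real $s$.*

*Proof.* The point with *position* $u$ and *height* $h$ is $(\theta u-h,\theta u+h)$. Its persistence is $h$, and distances equal $\theta|\Delta u|+|\Delta h|$. Negative coordinates can be removed at the end by a common shift.

**Construction:** Put $H=2m+2$ and $g_l=H-2l$. Given $x,y\in\{0,1\}^m$, consider the following *couples*. Each consists of an $A$-point and a $B$-point at the same position.

| Part | Position | Height of $A$-point | Height of $B$-point |
|---|---|---|---|
| Path | $0,\dots,2Q-1$ | $H+3$ | $H+2$ |
| Path | $2Q$ | $H+1$ | $H+2$ |
| Path | $2Q,\dots,4Q-1$ | $H-1$ | $H$ |
| Path | $4Q$ | $H+1$ | $H$ |
| Column, couple $2l-1$ | $3Q$ | $g_l-1+2x_l$ | $g_l$ |
| Column, couple $2l$ | $3Q$ | $g_l-1$ | $g_l-2y_l$ |

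Here $1\le l\le m$, and the path couples are ordered as listed. The $A$-points form the *$A$-block of $x$* and have odd heights. The $B$-points form the *$B$-block of $y$* and have even heights. The *neutral block* is given by the formulas for the $B$-points with all $y_l=1/2$.

Put $F=M+9L$. Each diagram has one block for each $i\in\mathbb Z$.

- Block $i$ of $A$ is the $A$-block of $x^i$ if $1\le i\le M$, and is neutral otherwise.
- Block $i$ of $B$ is the $B$-block of $y^{i\bmod L}$ if $|i|\le F$, and is neutral otherwise.

In both diagrams, add $4Qi$ to the positions in block $i$, and lower its heights by $\max\{0,|i|-F-L\}/L$. Delete all points of height at most zero. This leaves $O(mM)$ nonempty blocks, each of size $O(Q+m)$.

Finally, make two changes to $A$. Duplicate the first path point of block $1$, and lower the last path point of block $M$ from height $H+1$ to $H-1$.

**An orthogonal pair exists:** Suppose $x^i\perp y^j$. Choose $0\le t<L$ with $i+t\equiv j\pmod L$, and let $s=4Q\theta t$. Block $i'$ of $A$ now faces block $i'+t$ of $B$.

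Ignore the duplicate, and match corresponding points of facing blocks. Each couple costs $1$. A neutral block facing a $B$-block costs at most $1$, since neither is lowered. Two facing neutral blocks differ in height by at most $t/L\le1$. A point whose partner was deleted has height at most $1$ and is left unmatched.

Now give the duplicate the $B$-point of the first couple of block $1$. Let each displaced $A$-point take the $B$-point of the next couple. Follow the paths of consecutive blocks as far as position $3Q$ in block $i$, and then descend its column.

Each path step costs at most $1+\theta$. The step from column couple $2l-1$ to couple $2l$ costs $|2x^i_l+2y^j_l-1|=1$. All other steps into or along the column cost $1$. The last $A$-point has height $1$ and is left unmatched. If the last $B$-point was deleted, the point assigned to it also has height $1$ and is left unmatched. This proves the first claim.

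**No orthogonal pair exists:** Write $s=\theta(4Qt+\sigma)$, where $t\in\mathbb Z$ and $|\sigma|\le2Q$. Call a point of $A+s$ and a point of $B$ *close* if their distance is less than $1+Q\theta$. Since $1+Q\theta\le3$, it suffices to find a set of $A$-points of height at least $3$ that is close to fewer $B$-points than its size.

Close points differ in position by less than $3/\theta\le3L$. Their block indices $i,j$ therefore satisfy $4Q|j-i-t|<3L+6Q$, and so $|j-i-t|<3L$.

*Case 1: $|t|\ge6L$.* Take block $\pm(F+L)$ of $A$, with the sign of $t$. It has a point of height $H+2$. A $B$-point close to it would lie in a block with $|j|>F+4L$, where all heights are below $H-1$. So none exists.

In the remaining cases, $|t|<6L$. Points close to blocks $1,\dots,M$ of $A$ then lie in $B$-blocks with $|j|\le F$. By parity, such close pairs differ by exactly $1$ in height, and hence by less than $Q$ in position.

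*Case 2: $|\sigma|\ge Q$.* The column of block $1$ has an $A$-point of height $H-3\ge3$. The relevant $B$-points of heights $H-2$ and $H-4$ all lie in columns, at least $Q$ positions away. None is close.

*Case 3: $|\sigma|<Q$.* For each $1\le i\le M$, choose $l=l(i)$ at which $x^i$ and $y^{(i+t)\bmod L}$ both equal $1$. In this pair of facing blocks, mark all path couples and the first $2l-1$ column couples. Let $S$ consist of the marked $A$-points and the duplicate. Its heights are at least $g_m+1=3$, and it outnumbers the marked $B$-points by one.

We check that no unmarked $B$-point $b$ is close to a point $a\in S$. If we ignore the offset $\sigma$, the positions of such a pair would differ by less than $2Q$.

- Suppose $b$ lies in a block $j\le t$. Then $j=t$ and $a$ lies in block $1$. Within their blocks, $a$ has position below $2Q$ and $b$ has position above $2Q$. Their heights are $H+3$ and at most $H$.
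- Suppose $b$ lies in a block $j>M+t$. Then $j=M+t+1$ and $a$ lies in block $M$. Within their blocks, $a$ has position above $2Q$ and $b$ has position below $2Q$. Their heights are at most $H-1$ and exactly $H+2$.
- Otherwise, $b$ is an unmarked column point facing some block $i$. Its height is at most $g_{l(i)}-2$. The point $a$ lies on a path or in the facing column, so its height is at least $g_{l(i)}+1$.

In each situation the heights differ by at least $3$. This proves the second claim. ∎

### 4.2 Hardness of the Dissimilarity

**Theorem 15.** *Assume the Orthogonal Vectors Hypothesis, and fix $0<\gamma\le1$ and $\zeta>0$. On inputs with $\kappa\le n^\gamma$, no randomized algorithm computes:*

1. *a $(3-\varepsilon)$-approximation of $\overline{d_D}$ in time $O(n^{1+\gamma-\zeta})$, for any fixed $\varepsilon>0$;*
2. *a $(1+n^{-\beta})$-approximation of $\overline{d_D}$ in time $O(n^{1+\gamma+\beta-\zeta})$, for any fixed $0<\beta\le1-\gamma$.*

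*Likewise, $\overline{d_S}$ has no $(3-\varepsilon)$-approximation in time $O(n^{2-\zeta})$.*

*Proof.* Shift the diagrams of Proposition 14 by an integer into $[0,V]^2$, where $V\ge8L$ is an integer of size $O(mM)$. Put
$$K=4QL\theta\le V,\qquad E=3V^2/\theta,\qquad J=KE.$$
Form $A'$ and $B'$ by adding the point $p=(0,E)$ to both $A+J$ and $B+J$. This point has the largest persistence in each diagram, so
$$\kappa\le 2(J+V)/E\le4K=16QL\theta.$$

If an orthogonal pair exists, take $c=1+s/J$, with $s\le K$ as in Proposition 14. This moves $p$ by at most $1$. Since $3V^2/J\le\theta$, Lemma 2 gives $\overline{d_D}(A',B')\le1+2\theta$.

Suppose no orthogonal pair exists. For $|c-1|\ge1/2$, inequality (2) gives $d_\infty(cA',B')\ge E/4\ge3$. For $|c-1|<1/2$, all points other than $cp$ and $p$ have births at least $J/2$. A matching of cost less than $3$ must therefore pair $cp$ with $p$. Applying Lemma 2 to the other points gives $\overline{d_D}(A',B')\ge1+(Q-1)\theta$.

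Multiplying all coordinates by $L/\theta$ makes them polynomially bounded integers. It changes neither $\kappa$ nor the ratio between the two bounds.

For part 1, put $\beta=0$, take a large even constant $Q$, and let $\theta=2/Q$. The ratio is $(3-2/Q)/(1+4/Q)>3-\varepsilon$. For part 2, take $Q=7$ and $\theta=1/\lfloor M^\beta\rfloor$. The ratio is $(1+6\theta)/(1+2\theta)>1+\theta\ge1+n^{-\beta}$. In both parts, set
$$L=\lfloor M^\gamma/(16Q\theta)\rfloor,$$
which is of order $M^{\gamma+\beta}$. For large $M$, the hypotheses of Proposition 14 hold, and $\kappa\le M^\gamma\le n^\gamma$.

We may assume $\zeta<\gamma$. Split the second list of an Orthogonal Vectors instance into $\lceil M/L\rceil$ groups of size $L$, repeating vectors if necessary. Apply the supposed algorithm to each group, with $O(\log M)$ repetitions to reduce the error probability. The total time is
$$O\big(M^{1-\gamma-\beta}(m^2M)^{1+\gamma+\beta-\zeta}\log M\big)=M^{2-\zeta+o(1)}m^{O(1)},$$
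a contradiction. For $\overline{d_S}$, use Proposition 14 directly, with $L=M$ and $\theta=2/Q$. ∎

## 5 Discussion

The additive guarantee of the grid search can be replaced by a relative one, and the aspect ratio can be capped at the number of points. Above factor $3$, a failed matching test excludes enough dilations to reduce the number of tests to roughly $\nu^{1/3}$. Below factor $3$, no truly subquadratic algorithm exists unless the Orthogonal Vectors Hypothesis fails.

We have not shown that the exponent $1/q$ is optimal for $q\ge3$, and a constant-factor approximation in almost linear time remains possible. For exact computation, a gap remains between the conditional lower bound $n^{2-o(1)}$ and the upper bound $n^{3+o(1)}$. The results here are theoretical. An implementation could avoid almost-linear maximum flow by using the matching algorithm of Efrat et al. (2001), which replaces $n^{1+o(1)}$ by $\tilde O(n^{1.5})$ in Theorems 6 and 12.
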